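\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathcal H}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{On the sharp limits of stationary multi-step inertia in relative-error hybrid proximal extragradient methods for sectorial monotone inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much $m$ inertial terms with constant coefficients can accelerate the hybrid proximal extragradient (HPE) method with constant stepsize $\lambda$ and tolerance $\sigma<1$. The operators are maximal monotone, possibly nonlinear and set-valued, and sectorial with angle $\theta\in\,]0,\pi/2[$. On $\mu$-strongly monotone problems with $\mu\to0$, the best speed-up of a fixed method over the proximal point method has supremum exactly $2\cot^{2m}(\theta/2)/(1+\sigma)$. When the coefficients may depend on $\kappa=1/(\lambda\mu)\ge2$, we give the optimal linear rate for every $m$ in terms of elliptic integrals, up to factors depending only on $\theta$ and $\sigma$. In particular, the order of the best rate with unlimited memory is reached with $(1+o(1))\log\kappa\,\log\log\kappa/(2\pi(\pi-\theta))$ inertial terms, and not with fewer. We give applications to $n$-cyclically monotone operators and to forward-backward and Tseng-type splitting.
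\end{abstract}

\section*{Introduction}

Inertia is added to proximal methods in the hope of obtaining the acceleration familiar from convex minimization. Alves and Marcavillaca \cite{AM} showed that the relative-error HPE method admits any inertial parameter $\alpha<1$, provided the steps are under-relaxed by a suitable factor $\tau$. Their result raises a question: how much of the benefit of inertia remains after paying for stability?

The answer depends on how far the operator is from a subdifferential. For subdifferentials, one inertial term replaces the condition number $\kappa$ by $\sqrt\kappa$ \cite{Nes}. For general monotone operators the order $\kappa$ cannot be improved \cite{PR}. We answer the question for the operators of angle $\theta\in\,]0,\pi/2[$, which lie between these cases, and for methods with constant coefficients and any number $m$ of inertial terms.

The intermediate classes behave like neither endpoint. Each inertial term is worth a factor $\cot^2(\theta/2)$, and no more. For instance, on $3$-cyclically monotone operators each term can come arbitrarily close to tripling the speed. A fixed number of terms therefore cannot change the exponent of $\kappa$, whereas logarithmically many can, and we compute the whole trade-off.

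Section \ref{s:pre} contains the setting, earlier work and a summary of the results. Section \ref{s:alg} presents the method and the main results, Theorems \ref{t:bar} and \ref{t:trade}. Section \ref{s:split} treats splitting methods and Section \ref{s:end} concludes. Three auxiliary propositions are proved in the appendix.

\section{Preliminaries, earlier work and notation}\label{s:pre}

\subsection{Problem statement}

We seek $z$ in a real Hilbert space $\HH$ with
\begin{equation}\label{e:mip}
0\in T(z),
\end{equation}
where $T$ is maximal monotone and has a zero. Throughout,
\[
0<\theta<\pi/2,\qquad \psi:=\pi/2-\theta,\qquad p_0:=2\psi/\pi,\qquad 0\le\sigma<1 .
\]
Let $\mathcal S_\theta$ be the set of monotone Lipschitz maps $F:\HH\to\HH$ such that, along every ellipse $u(t)=c+a\cos t+b\sin t$,
\begin{equation}\label{e:ell}
\Big|\int_0^{2\pi}\ip{F(u)}{u'}\,dt\Big|\le\tan\theta\int_0^{2\pi}\ip{F(u)}{u-c}\,dt .
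\end{equation}
For $C^1$ maps, Green's formula shows that \eqref{e:ell} holds if and only if every Jacobian $A$ of $F$ satisfies
\begin{equation}\label{e:jac}
|\ip{Aa}{b}-\ip{Ab}{a}|\le\tan\theta\,\big(\ip{Aa}{a}+\ip{Ab}{b}\big)\qquad\forall a,b\in\HH.
\end{equation}
This says that the numerical range of $A$ lies in $\Sigma_\theta:=\{t\in\C:|\Im t|\le\tan\theta\Re t\}$.

We call a maximal monotone $T$ \emph{$\theta$-sectorial} if its Yosida approximations $T_r:=(I-(rT+I)^{-1})/r$ belong to $\mathcal S_\theta$ for all $r>0$. Two classical conditions \cite{Asp,BH} imply this property. The operator $T$ is \emph{$n$-cyclically monotone}, respectively \emph{angle-bounded} with constant $\Lambda$, if for all $v_i\in T(z_i)$,
\[
\sum_{i\in\Z/n\Z}\ip{v_i}{z_{i+1}-z_i}\le0,\qquad\text{respectively}\qquad
\ip{v_1-v_2}{z_3-z_1}\le\Lambda\ip{v_3-v_2}{z_3-z_2}.
\]

\begin{proposition}\label{p:class}
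\emph{(a)} If $F\in\mathcal S_\theta$ and $B$ is $\theta$-sectorial, then $F$ and $F+B$ are $\theta$-sectorial.

\emph{(b)} A maximal monotone operator is $\theta$-sectorial if it is angle-bounded with constant $1/(4\cos^2\theta)$, or if it is $n$-cyclically monotone and $\theta=\pi/n$, $n\ge3$. In particular, subdifferentials of proper closed convex functions are $\theta$-sectorial for every $\theta$.

\emph{(c)} Multiplication by $t\in\Sigma_\theta$ on $\C=\R^2$ is angle-bounded with constant $1/(4\cos^2\theta)$, and it is $n$-cyclically monotone if $\theta=\pi/n$.
\end{proposition}

\subsection{Inertial proximal and HPE methods}

Let $T^\varepsilon(z):=\{v:\ip{v-v'}{z-z'}\ge-\varepsilon\text{ whenever }v'\in T(z')\}$. Following Solodov and Svaiter \cite{SS}, we call $(\tilde z,v,\varepsilon)$, with $\varepsilon\ge0$, an \emph{HPE step} at $x$ if
\begin{equation}\label{e:hpe}
v\in T^\varepsilon(\tilde z),\qquad \|\lambda v+\tilde z-x\|^2+2\lambda\varepsilon\le\sigma^2\|\tilde z-x\|^2 .
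\end{equation}
The \emph{exact} step is $\tilde z=(\lambda T+I)^{-1}x$, $v=(x-\tilde z)/\lambda$, $\varepsilon=0$.

Alvarez and Attouch \cite{AA} proved convergence of the exact inertial method for $\alpha<1/3$. Attouch and Cabot \cite{AC} traded inertia against relaxation, and \cite{AM} did so under \eqref{e:hpe}. Accelerated relative-error methods are known for convex minimization \cite{MS13} and, through anchoring, for the residual of general monotone inclusions \cite{JY}.

\subsection{Multi-step methods and frequency-domain analysis}

Stationary multi-step methods for \emph{linear} systems with complex spectrum are classical \cite{NV}. Azizian et al.\ \cite{Az} used that theory to obtain local acceleration for smooth games. Lee, Ryu and Yun \cite{LRY} obtain global acceleration from separate oracles for a gradient part and a monotone remainder. Their gain requires the remainder to have a small Lipschitz constant, which \eqref{e:jac} does not provide.

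Our convergence proof follows the multiplier and homotopy method of \cite{ZF,MR}, brought into optimization in \cite{LRP}. The multiplier comes from an extension problem in a half-plane, in the spirit of \cite{CS}. Our lower bounds start from Bode's gain--phase relation \cite{Bode}. The factor $\cot^2(\theta/2)$ for a single first-order filter is the textbook lead--lag formula, and elliptic functions have long been used to approximate a constant phase \cite{Dar}.

\subsection{The main results}

Let $q(\mu)$ be the worst-case convergence factor of an $m$-step method with constant coefficients (Algorithm 1) on $\theta$-sectorial, $\mu$-strongly monotone operators. Put $\kappa:=1/(\lambda\mu)$. We know of no published version of the following results, even for linear operators and $\sigma=0$.
\begin{itemize}
\item[(i)] Every fixed method satisfies
\[
\limsup_{\mu\downarrow0}\ \kappa\,(1-q(\mu))\le\frac{2}{1+\sigma}\cot^{2m}\frac\theta2 ,
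\]
and the constant is sharp (Theorem \ref{t:bar}).
\item[(ii)] Let $m\ge1$ and $\kappa\ge2$, and let the coefficients depend on $\mu$. Up to factors depending only on $\theta$ and $\sigma$, the infimum of $1/(1-q(\mu))$ is the number $N$ given by
\[
N^{\,1+\mathsf F(\psi,\mathsf k)/\mathsf K(\mathsf k)}=\kappa,\qquad
\pi\,\frac{\mathsf K(\mathsf k)}{\mathsf K'(\mathsf k)}=\frac{\log N}{m}
\]
(Theorem \ref{t:trade}). Here $\mathsf F(\psi,\mathsf k)=\int_0^\psi(1-\mathsf k^2\sin^2t)^{-1/2}dt$, $\mathsf K(\mathsf k)=\mathsf F(\pi/2,\mathsf k)$ and $\mathsf K'(\mathsf k)=\mathsf K(\sqrt{1-\mathsf k^2})$.
\end{itemize}
The convergence guarantees are global and allow all errors permitted by \eqref{e:hpe}. The matching lower bounds use only the planar operators of Proposition \ref{p:class}(c). Hence (i) and (ii) also hold for each of the two classes in Proposition \ref{p:class}(b).

\subsection{Notation and a basic estimate}

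The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. Replacing $T$ by $\lambda T$, \emph{we take $\lambda=1$ until Section \ref{s:split}}.

\begin{lemma}\label{l:step}
Let $(\tilde z,v,\varepsilon)$ be an HPE step at $x$ and let $d:=x-\tilde z$. Then $\|v\|\le(1+\sigma)\|d\|$, $\varepsilon\le\|d\|^2/2$ and
\begin{equation}\label{e:step}
\ip vd-\varepsilon\ge\tfrac12\|v\|^2+\tfrac{1-\sigma^2}2\|d\|^2\ge\tfrac1{1+\sigma}\|v\|^2 .
\end{equation}
If $0\in T(0)$ and $T$ is $\mu$-strongly monotone, $0\le\mu\le1$, then for every $\eta\in\,]0,1[$,
\begin{equation}\label{e:strong}
\ip vx\ge(1-\eta)^3\mu\|x\|^2-2\|d\|^2/\eta .
\end{equation}
\end{lemma}
\begin{proof}
The first claims follow from \eqref{e:hpe} by the triangle inequality and by expanding the square. For \eqref{e:strong} we first show that
\[
\ip v{\tilde z}+\varepsilon/\eta\ge(1-\eta)^2\mu\|\tilde z\|^2 .
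\]
This is clear for $\mu=0$. For $\mu>0$, Minty's theorem gives $h$ such that $v':=(1-\eta)v-\mu h$ belongs to $T(z')$, where $z':=(1-\eta)\tilde z+h$. Add $\ip{v-v'}{\tilde z-z'}\ge-\varepsilon$ and $\ip{v'}{z'}\ge\mu\|z'\|^2$ with weights $1/\eta$ and $1/(1-\eta)$. This gives
\[
\ip v{\tilde z}+\frac\varepsilon\eta\ge\frac{\mu}{1-\eta}\Big(\frac{\|h\|^2}\eta+\|z'\|^2\Big)\ge\frac{1-\eta}{1+\eta}\,\mu\|\tilde z\|^2,
\]
as required. Now use $\ip vd\ge0$ and $\|\tilde z\|^2\ge(1-\eta)\|x\|^2-\|d\|^2/\eta$.
\end{proof}

\section{An $m$-step inertial hybrid proximal extragradient method}\label{s:alg}

\noindent\fbox{\begin{minipage}{0.97\linewidth}
\textbf{Algorithm 1. An $m$-step inertial HPE method for \eqref{e:mip}}

\smallskip
\textbf{Input:} $w_0\in\HH$ and real numbers $\alpha_1,\dots,\alpha_m,\tau_0,\dots,\tau_m$. Put $w_j=w_0$, $v_j=0$ for $j\le0$.

\textbf{1:} \textbf{for} $k=1,2,\dots$ \textbf{do}

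\textbf{2:} Find an HPE step $(\tilde z_k,v_k,\varepsilon_k)$ at $w_{k-1}$.

\textbf{3:} Set
\[
w_k:=w_{k-1}+\sum_{i=1}^m\alpha_i(w_{k-i}-w_{k-i-1})-\lambda\sum_{i=0}^m\tau_iv_{k-i}.
\]
\end{minipage}}

\medskip\noindent\textbf{Remarks.}
\begin{itemize}
\item[(i)] Algorithm 1 of \cite{AM}, with constant parameters, is the case $m=1$, $\alpha_1=\alpha$, $\tau_0=(1+\alpha)\tau$, $\tau_1=-\alpha\tau$. Heavy-ball terms, correction terms and coefficients of either sign are also allowed.
\item[(ii)] The method is determined by the rational function
\[
g(\zeta):=\frac{\sum_{i=0}^m\tau_i\zeta^{-i}}{1-\sum_{i=1}^m\alpha_i\zeta^{-i}} .
\]
Write $gv$ for the convolution of $v$ with the coefficients of the expansion of $g$ in powers of $1/\zeta$. Then Step 3 reads $w_k-w_{k-1}=-(gv)_k$.
\end{itemize}

For given coefficients, $q(\mu)$ is the infimum of those $q\in\,]0,1[$ for which there is a $C$ with
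\[
\|w_k-z^*\|\le Cq^k\|w_0-z^*\|\qquad\forall k\ge0
\]
for every run on every $\theta$-sectorial, $\mu$-strongly monotone operator, in any Hilbert space, with zero $z^*$. If there is no such $q$, we set $q(\mu):=1$.

\subsection{An extremal problem for rational functions}

Put
\[
\chi(u):=\log\coth(|u|/2),\qquad \Phi(h):=\tfrac2\pi\arctan(\cot\theta\tanh h).
\]
On $[0,\infty[$ the function $\Phi$ is increasing and concave, with $\Phi(0)=0$ and $\Phi\le p_0$. In particular it is subadditive. To \emph{nodes} $u_1,\dots,u_m\in\R$ we associate $h(u):=\sum_j\chi(u-u_j)$, and we define
\[
\Gamma_m(L):=\sup_{u_1,\dots,u_m}\int_0^L\Phi(h(u))\,du .
\]

Let $X$ be a real rational function with no zeros or poles in $\Re s>0$, positive on $]0,\infty[$. Its argument is a bounded harmonic function in that half-plane. The Poisson formula and the Cauchy--Riemann equations give Bode's relation
\begin{equation}\label{e:bode}
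\frac d{dy}\log X(e^y)=\int_\R\frac2\pi\arg X(ie^u)\,\frac{du}{2\cosh^2(u-y)} .
\end{equation}

An \emph{admissible filter} of order $m$ is a function $H(s)=1+\sum_{j=1}^mc_j/(s+a_j)$, with $a_j,c_j>0$, such that $|\arg H|\le\psi$ on $\Re s\ge0$. Its \emph{mass} is $\sum_jc_j$.

\begin{lemma}\label{l:filter}
Given nodes $u_1,\dots,u_m$, let $\omega_j:=e^{u_j}$ and $\Theta(s):=2\sum_j\arctan(s/\omega_j)$. There is an admissible filter $E$ of order $m$ with $\frac2\pi\arg E(ie^u)=-\Phi(h(u))$. Moreover,
\begin{equation}\label{e:gain}
\int_\R\Phi(h)\,du=\log E(0)=\operatorname{meas}\{u:\Theta(e^u)\in[\theta,\pi-\theta]+\pi\Z\}.
\end{equation}
For every $\delta>0$, the filter $H(s):=E(\delta s/(\delta+s))/E(\delta)$ is admissible of order $m$ and has mass at most $\delta$.
\end{lemma}
\begin{proof}
The polynomial
\[
U(s):=e^{i\psi}\prod_j(\omega_j-is)^2+e^{-i\psi}\prod_j(\omega_j+is)^2
\]
has degree $2m$ and equals $2\sin(\theta+\Theta(s))\prod_j(\omega_j^2+s^2)$ for real $s$. Define $a_j,b_j>0$ by $\Theta(a_j)=(j-1)\pi+\theta$ and $\Theta(b_j)=j\pi-\theta$. Then $a_1<b_1<a_2<\dots<b_m$, and $U$ is a positive multiple of $\prod_j(s+a_j)(b_j-s)$.

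Let $E(s):=\prod_j(s+b_j)/(s+a_j)$. By interlacing, its residues are positive. The number $1/E(ie^u)$ is a positive multiple of $U(ie^u)$, hence of $e^{i\psi}+e^{-2h(u)}e^{-i\psi}$. This gives the formula for $\arg E$, and admissibility follows from the maximum principle. Integrating \eqref{e:bode} over $\R$ gives the first equality in \eqref{e:gain}. The second is $\log E(0)=\sum_j\log(b_j/a_j)$.

Finally, $s':=\delta s/(\delta+s)$ maps the right half-plane into itself, and
\[
\frac1{s'+a_j}=\frac1{\delta+a_j}\Big(1+\frac{\delta-a_j'}{s+a_j'}\Big),\qquad a_j':=\frac{\delta a_j}{\delta+a_j}\in\,]0,\delta[ .
\]
This proves the last claim.
\end{proof}

For one node, \eqref{e:gain} gives $\int_\R\Phi(\chi)=\Gamma_*:=2\log\cot(\theta/2)$. Using subadditivity, and moving the nodes far apart, we obtain
\begin{equation}\label{e:sub}
\Gamma_{m+n}(L)\le\Gamma_m(L)+n\Gamma_*,\qquad \sup_{u_1,\dots,u_m}\int_\R\Phi(h)\,du=m\Gamma_* .
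\end{equation}
The next lemma shows that arbitrary rational functions gain essentially no more than these filters.

\begin{lemma}\label{l:bar}
Let $X$ be a real rational function of degree at most $m+1$ that maps $\Re s>0$ into $\C\setminus(-\Sigma_\theta)$. Then
\[
\log X(1)-\log X(e^{-L})\le L+\Gamma_{m+2}(L)\qquad\forall L>0 .
\]
If $X(0)=0$, then this zero is simple and $0<X(1)/X'(0)\le\cot^{2m}(\theta/2)$.
\end{lemma}
\begin{proof}
Write $X=Q/P$ with coprime real polynomials. Let $\varphi(\omega):=\arg X(i\omega)\in[\theta-\pi,\pi-\theta]$, which is defined except at finitely many points. The real polynomial $W(\omega):=\Im\big(e^{i\theta}Q(i\omega)P(-i\omega)\big)$ has degree at most $2m+2$ and satisfies
\[
W(\pm\omega)=|Q(i\omega)P(i\omega)|\sin(\theta\pm\varphi(\omega)).
\]
It is not identically zero, since $0<\theta<\pi/2$. At a point $\omega>0$ with $\varphi(\omega)>\pi/2$ and $W(\omega)\ne0$, we have $W(\omega)>0$. Solving the two identities for $\varphi$ there gives
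\begin{equation}\label{e:phase}
\frac2\pi\varphi(\omega)-1=\Phi\Big(\frac12\log\Big|\frac{W(-\omega)}{W(\omega)}\Big|\Big)
=\Phi\Big(\frac12\sum_{W(\xi)=0}\log\Big|\frac{\omega+\xi}{\omega-\xi}\Big|\Big).
\end{equation}
Roots with $\Re\xi\le0$ contribute nonpositive terms to the sum. Any other root contributes at most $\chi(\log\omega-\log|\xi|)$.

We now group the roots with positive real part. Pair each nonreal root with its conjugate. List the positive roots increasingly, with multiplicity, and pair consecutive ones so that $W\le0$ between the members of each pair. The first root stays single only if $W<0$ near $0^+$, and the last only if $W<0$ near $+\infty$. The number $n$ of groups is thus at most $m+2$.

In the variable $u=\log\omega$, collapse the interval between each pair of positive roots to a point. This preserves measure on $\{W>0\}$, does not increase distances, and turns each group into one node. Since $\chi(u)$ decreases in $|u|$, \eqref{e:phase} yields
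\[
\int_I\big(\tfrac2\pi\varphi(e^u)-1\big)\,du\le\Gamma_n(L)
\]
for every interval $I$ of length $L$. By \eqref{e:bode}, the quantity $\log X(1)-\log X(e^{-L})-L$ is an average of such integrals. This proves the first claim.

Suppose $X(0)=0$. The zero is simple because $|\arg X|<\pi-\theta$. Hence $W(0)=0$ and $W>0$ near $0^+$. If $\deg W=2m+2$, then $0<X(\infty)<\infty$, so $W>0$ near $+\infty$ and no root is single. If $\deg W\le2m+1$, at most one root is single. In both cases $2n\le2m+1$, so $n\le m$. Now let $L\to\infty$ and use \eqref{e:sub}.
\end{proof}

For $l>0$ define
\begin{equation}\label{e:p}
p(l):=\frac{\mathsf F(\psi,\mathsf k)}{\mathsf K(\mathsf k)},\qquad\text{where }\mathsf k\in\,]0,1[\text{ solves }\pi\,\frac{\mathsf K(\mathsf k)}{\mathsf K'(\mathsf k)}=l .
\end{equation}

\begin{proposition}\label{p:ell}
There is $C=C(\theta)$ such that $L\,p(L/m)-C\le\Gamma_m(L)\le L\,p(L/m)$ for all $L>0$ and $m\ge1$.
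\end{proposition}

\subsection{Global convergence for nonlinear operators}

For $\rho\in[0,1]$, let $\ell^2_\rho$ be the Hilbert space of sequences $(y_k)_{k\in\Z}$ in $\HH$ with inner product $\ip y{y'}_\rho:=\sum_ke^{2\rho k}\ip{y_k}{y'_k}$. We use the transform
\[
\hat y(\omega):=\sum_ky_k\zeta^{-k},\qquad\zeta=e^{i\omega-\rho},
\]
and identify bounded functions of $\omega$ with the corresponding multipliers. All our multipliers take conjugate values at $\pm\omega$, so it suffices to estimate them for $0<\omega\le\pi$.

Let $\phi_\rho$ be the function $e^{\rho t}\mathbf 1_{[0,1[}(t)$, normalized in $L^2(\R)$. For $\ell\ge1$ put
\[
M_\rho(\xi):=i\xi\cos\theta+\sqrt{\rho^2+\xi^2\sin^2\theta},\qquad
K_\rho(\omega):=\sum_{j\in\Z}\frac{|\hat\phi_\rho(\omega+2\pi j)|^2}{1+\ell M_\rho(\omega+2\pi j)} .
\]
Sectoriality enters the convergence proof only through the following inequality.

\begin{proposition}\label{p:mult}
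Let $T$ be $\theta$-sectorial with $0\in T(0)$. If $v_k\in T^{\varepsilon_k}(z_k)$ with $\varepsilon_k\ge0$ for all $k$, and $z,v\in\ell^2_\rho$, then
\[
\ip v{(1-K_\rho)z}_\rho\ge-\sum_ke^{2\rho k}\varepsilon_k .
\]
\end{proposition}

\begin{lemma}\label{l:K}
Let $D(\omega):=(1-K_0(\omega))/(e^{i\omega}-1)$ for $0<\omega\le\pi$.

\emph{(a)} We have $|K_\rho|\le1$, $|K_\rho-K_0|\le C\rho$ and $|D-\ell e^{-i\theta}|\le C\omega$, where $C=C(\ell)$.

\emph{(b)} Given $\tau,\nu>0$, every sufficiently large $\ell$ satisfies $\tau/2+\tau\Re D-|K_0|^2/(4\nu)\ge-\nu/4$ for all $\omega$.
\end{lemma}
\begin{proof}
By Parseval's identity on $[0,1]$, the weights $|\hat\phi_\rho(\omega+2\pi j)|^2$ sum to $1$. Their $\ell^1$-distance from the weights for $\rho=0$ is at most $2\|\phi_\rho-\phi_0\|_{L^2}\le C\rho$. Also $\Re M_\rho\ge0$ and $|M_\rho-M_0|\le\rho$. This gives the first two bounds.

For $\rho=0$, the weight of index $0$ is $\pi_0=(2-2\cos\omega)/\omega^2\ge1-\omega^2/12$. Put $y:=1/(1+i\ell\omega e^{-i\theta})$. Since $|1+\ell M_0(\xi)|\ge\ell|\xi|$,
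\[
|K_0-\pi_0y|\le\omega^2/(36\ell).
\]
The third bound follows. Using $1/(e^{i\omega}-1)=-\frac12-\frac i2\cot\frac\omega2$ and $\Re K_0\ge0$, we also get
\[
\Re D\ge-\frac12+\ell\cos\theta\,\frac{\sin\omega}\omega\,|y|^2-\frac1\ell,\qquad |K_0|^2\le2|y|^2+\frac1{\ell^2}.
\]
For $\omega\le\pi/2$ and large $\ell$, the resulting coefficient of $|y|^2$ in (b) is nonnegative. For $\omega\ge\pi/2$ we have $|y|\le1/\ell$. This proves (b).
\end{proof}

\begin{theorem}[convergence of Algorithm 1]\label{t:conv}
Let $0<\tau<2/(1+\sigma)$ and $0<\eta<1$. There are $\delta,b\in\,]0,1/2]$, depending only on $\theta,\sigma,\tau,\eta$, with the following property. Let $H$ be an admissible filter of order $m$ and mass at most $\delta$, let $0<a\le\delta$, and consider Algorithm 1 with
\begin{equation}\label{e:g}
g(\zeta):=\tau\big(\eta+(1-\eta)H(a+1-1/\zeta)\big),\qquad S:=g(1).
\end{equation}
Then every run on a $\theta$-sectorial operator that has a zero converges weakly to a zero, and
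\[
q(\mu)\le\exp\big(-\min\{(1-\eta)^4S\mu,\ b^2a\}\big)\qquad\forall\mu\in\,]0,1].
\]
\end{theorem}
\begin{proof}
Let $T$ be $\theta$-sectorial and $\mu$-strongly monotone with $\mu\in[0,1]$. Translate one of its zeros to the origin. Put $\rho:=\min\{(1-\eta)^4S\mu,b^2a\}\le a/4$.

Constants $c,C$ will depend only on $\theta,\sigma,\tau,\eta$. Constants $c_*,C_*$ may also depend on $H$ and $a$, but not on $T$ or on the run. By \eqref{e:step}, there is $\nu>0$ such that every HPE step satisfies
\begin{equation}\label{e:nu}
\ip vd-\varepsilon\ge(\tau/2+\nu)\|v\|^2+2\nu\|d\|^2 .
\end{equation}
Fix $\ell$ as in Lemma \ref{l:K}(b), with $\tau\eta\ell\cos\theta\ge1/(4\nu)$.

\smallskip\noindent\emph{Step 1: a scalar inequality.}
Let $s:=a+1-1/\zeta$. Then $\Re s\ge a/2$, $\Im s\ge0$ and $|s|\asymp a+\omega$. The form of $H$ gives
\[
|H(s)-1|\le\delta/|s|,\qquad \Re H(s)\ge1,\qquad |g|\le\tau|H(s)| .
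\]
The maximum principle in the first quadrant gives $-p_0\arg s\le\arg H(s)\le0$. Since $\theta+p_0\pi/2=\pi/2$,
\[
\Re(e^{-i\theta}H(s))\ge|H(s)|\sin\big(p_0(\pi/2-\arg s)\big)\ge p_0|H(s)|\Re s/|s| .
\]
We claim that, for $\delta$ small,
\begin{equation}\label{e:Psi}
\Psi:=\Re(Dg)+\frac\tau2+\nu-\frac{|K_0|^2}{4\nu}\ge\frac\nu2+\frac{c\,a|g|}{a+\omega}.
\end{equation}
Indeed, Lemma \ref{l:K}(a) and $\omega|g|\le C(\omega+\delta)$ give $\Psi\ge\nu+ca|g|/(a+\omega)-C(\omega+\delta)$. This proves \eqref{e:Psi} for $\omega,\delta\le\omega_1$, where $\omega_1$ is a small constant. For $\omega\ge\omega_1$ we have $|g-\tau|\le C\delta/\omega_1$, so Lemma \ref{l:K}(b) gives $\Psi\ge3\nu/4-C\delta/\omega_1$. As $g$ is bounded there, the claim follows.

Now let $G:=g/(\zeta-1)$, $\beta:=ba$, $\mu':=(1-\eta)^3\mu$ and
\[
\Xi:=\Re\big((1-K_\rho)G\big)+\frac\tau2+\nu-\frac{|K_\rho|^2}{4\nu}+\beta\big(\Re G+\mu'|G|^2\big).
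\]
We show that $\Xi\ge\nu/4$ if $b$ is small. Lemma \ref{l:K}(a) gives $|(1-K_\rho)G-Dg|\le C\rho|G|$. Since $|\zeta-1|\asymp\rho+\omega$, it follows that $|(1-K_\rho)G|\le C_*$, and
\[
\Xi\ge\Psi-C\rho-C\rho|G|+\beta\big(\Re G+\mu'|G|^2\big).
\]
For $\omega\ge a$ we have $|G|\le C|g|/(a+\omega)$, and the assertion follows from \eqref{e:Psi}.

For $\omega\le a$, the partial fractions of $H$ give $|g|\asymp S$ and $|g-S|\le CS|\zeta-1|/a$. Also $\Re(\zeta-1)\ge-\rho-C|\zeta-1|^2$. Therefore
\[
\Re(1/G)\ge-\rho/S-C|\zeta-1|^2/(aS).
\]
Because $\mu'\ge(1+\eta)\rho/S$,
\[
\Re G+\mu'|G|^2=|G|^2\big(\Re(1/G)+\mu'\big)\ge\eta\rho|G|^2/S-CS/a .
\]
Completing the square in $|G|$ gives
\[
\Xi\ge\nu/2-C\rho+cS-CS(\beta/a+\rho/\beta).
\]
Since $\beta/a+\rho/\beta\le2b$, the assertion follows again.

\smallskip\noindent\emph{Step 2: an a priori estimate.}
Suppose that $(\tilde z_k,v_k,\varepsilon_k)$ is an HPE step at $x_k$ for every $k\in\Z$, and let $d:=x-\tilde z$. Suppose also that $x,\tilde z,v,e\in\ell^2_\rho$ and
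\begin{equation}\label{e:loop}
x_{k+1}-x_k=-(g(v-e))_k\qquad\forall k\in\Z .
\end{equation}
We claim that
\begin{equation}\label{e:apr}
c_*\big(\|v\|_\rho^2+\|d\|_\rho^2\big)\le C_*\|e\|_\rho^2+\ip ex_\rho .
\end{equation}
Proposition \ref{p:mult}, \eqref{e:nu} and Young's inequality give
\[
\ip v{(1-K_\rho)x}_\rho\ge(\tau/2+\nu)\|v\|_\rho^2+\nu\|d\|_\rho^2-\|K_\rho v\|_\rho^2/(4\nu).
\]
Put $u:=v-e$, so that $\hat x=-G\hat u$. By \eqref{e:strong},
\[
\ip ux_\rho+\ip ex_\rho\ge\mu'\|x\|_\rho^2-2\|d\|_\rho^2/\eta .
\]
Add $\beta$ times this inequality to the previous one and substitute $v=u+e$. By Parseval's identity,
\[
\frac1{2\pi}\int_{-\pi}^\pi\Xi\,\|\hat u\|^2d\omega+\Big(\nu-\frac{2\beta}\eta\Big)\|d\|_\rho^2
\le C_*\big(\|u\|_\rho\|e\|_\rho+\|e\|_\rho^2\big)+\beta\ip ex_\rho .
\]
For small $b$, Step 1 now yields \eqref{e:apr}.

\smallskip\noindent\emph{Step 3: an auxiliary damped iteration.}
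For $r\in\,]0,1]$ let $J_r$ be the resolvent of $T+(1/r-1)I$. Let $J_0:=0$, the resolvent of the normal cone of $\{0\}$. By Proposition \ref{p:class}, Step 2 applies to all these operators.

With $y=J_rx$ and $y'=J_{r'}x$, monotonicity gives $\ip{y/r-y'/r'}{y-y'}\le0$ and $\|y'\|\le r'\|x\|$. Hence $A_r:=I-J_r$ satisfies $\|A_rx-A_{r'}x\|\le|r-r'|\,\|x\|$ on $[0,1]$.

Fix a small $t>0$ with $4C_*t\le1$, where $C_*$ is the constant in \eqref{e:apr}. Given $f\in\ell^2_\rho$ supported on $k\ge0$, consider
\begin{equation}\label{e:leak}
x_k=0\quad(k\le0),\qquad x_{k+1}-x_k=-\big(g(A_rx+tx-f)\big)_k .
\end{equation}
Call $r$ \emph{good} if $x\in\ell^2_\rho$ for all such $f$. For good $r$, \eqref{e:apr} with $e=f-tx$ gives $\|x\|_\rho\le C_1\|f\|_\rho$, with $C_1$ independent of $r$. By causality, the same bound holds for the norms truncated at any index.

A solution for $r'$ solves \eqref{e:leak} for $r$ with input $f+(A_r-A_{r'})x$. The truncated bound therefore shows that $r'$ is good whenever $r$ is good and $|r-r'|\le1/(2C_1)$.

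For $r=0$ the recursion is linear. It is good if $1-y+(1+t)y\,g(1/y)$ has no zero in $|y|\le e^\rho$. With $s=1+a-y$ we have
\[
\Re\big(y(H(s)-1)\big)\ge-|s(H(s)-1)|\ge-\delta .
\]
So that function has real part at least $1-|1-(1+t)\tau|e^\rho-(1+t)\tau\delta$, which is positive for small $\delta$ and $t$. Thus $r=0$ is good, and hence so is $r=1$.

\smallskip\noindent\emph{Step 4: conclusion.}
Given a run, put $x_k:=w_{k-1}$ for $k\ge1$, and set all data equal to zero for $k\le0$. Then \eqref{e:loop} holds with $e=e^0$, where $\hat e^0=w_0/g$. As $g$ has no zeros or poles in $|\zeta|\ge1/(1+a)$, the sequence $e^0$ is supported on $k\ge0$ and $\|e^0_k\|\le C_*(1+a)^{-k}\|w_0\|$.

Fix $n$ and keep the first $n$ steps. Continue with exact steps and with $e:=e^0-tx^>$ in \eqref{e:loop}, where $x^>:=x\mathbf 1_{k>n}$. The modified sequence solves \eqref{e:leak} for $r=1$, with $f-e^0$ finitely supported. So it lies in $\ell^2_\rho$, and \eqref{e:apr} gives
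\[
c_*\big(\|v\|_\rho^2+\|d\|_\rho^2\big)+\tfrac t2\|x^>\|_\rho^2\le C_*\|w_0\|^2+\ip{e^0}x_\rho .
\]
By \eqref{e:loop}, $\|x_k\|\le C_*\sqrt k\,\|v-e\|_\rho$. Since $e^{2\rho}<1+a$, it follows that
\[
\ip{e^0}x_\rho\le C_*\|w_0\|\big(\|w_0\|+\|v\|_\rho+\|x^>\|_\rho\big).
\]
Absorbing these terms and letting $n\to\infty$, we obtain for the original run
\begin{equation}\label{e:sum}
\sum_{k\ge1}e^{2\rho k}\big(\|v_k\|^2+\|d_k\|^2\big)\le C_*\|w_0\|^2 .
\end{equation}
If $\mu>0$, then \eqref{e:strong} gives $\|w_{k-1}\|\le C\|d_k\|/\mu$. Hence $q(\mu)\le e^{-\rho}$.

For weak convergence, take $\mu=\rho=0$ and let $y_k:=w_0-S\sum_{j\le k}v_j$. The function $(g-S)/(1-1/\zeta)$ has summable coefficients. So by \eqref{e:sum}, the sequences $w_k-y_k$ and $y_{k-1}-\tilde z_k$ are square-summable. For every zero $z^*$,
\[
\|y_k-z^*\|^2\le\|y_{k-1}-z^*\|^2+2S\varepsilon_k+2S\|v_k\|\|y_{k-1}-\tilde z_k\|+S^2\|v_k\|^2,
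\]
and therefore $\|y_k-z^*\|$ converges. Since $v_k\to0$ and $\varepsilon_k\to0$, maximality shows that all weak cluster points of $\tilde z_k$, and hence of $y_k$, are zeros. Opial's lemma finishes the proof.
\end{proof}

\noindent\textbf{Remark.} By partial fractions, \eqref{e:g} is a relaxed HPE step plus $m$ ordinary momentum terms. These have positive weights and inertial parameters in $]0,1[$.

\subsection{The sharp limits of inertia}

Both lower bounds use the following test runs. Let $\sigma'\in\{0,\sigma\}$ and $t\in\Sigma_\theta\setminus\{0\}$. Let $T$ be multiplication by $(1+\sigma')t$ on $\C$. Then $\tilde z=x/(1+t)$, $v=T\tilde z$, $\varepsilon=0$ is an HPE step at $x$. The resulting run with $w_0=1$ satisfies
\begin{equation}\label{e:gen}
\sum_{k\ge0}w_k\zeta^{-k}=\frac{\zeta}{\zeta-1+\frac{(1+\sigma')t}{1+t}\,g(\zeta)} .
\end{equation}
If $w_k=O(q^k)$ with $q<1$, the denominator has no zero in $|\zeta|>q$. In particular $g$ does not vanish at $1$. The real rational function
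\[
Y(\zeta):=\Big(1+\frac{(1+\sigma')g(\zeta)}{\zeta-1}\Big)^{-1}
\]
has degree at most $m+1$, does not depend on $t$, and then satisfies
\begin{equation}\label{e:Y}
Y(1)=0,\qquad Y(\infty)=1,\qquad Y(\zeta)\ne-t\quad\text{for }|\zeta|>q .
\end{equation}

\begin{theorem}[exact acceleration barrier]\label{t:bar}
Let $m\ge0$ and $S_m:=\dfrac2{1+\sigma}\cot^{2m}\dfrac\theta2$.

\emph{(a)} For every fixed choice of coefficients in Algorithm 1, $\limsup_{\mu\downarrow0}(1-q(\mu))/\mu\le S_m$.

\emph{(b)} For every $S'<S_m$ there are coefficients with $\liminf_{\mu\downarrow0}(1-q(\mu))/\mu\ge S'$. With these coefficients, every run on a $\theta$-sectorial operator that has a zero converges weakly to a zero.
\end{theorem}
\begin{proof}
(a) We may assume that $q(\mu)<1$ for arbitrarily small $\mu$. Take $\sigma'=\sigma$. By \eqref{e:Y}, the function $X(s):=Y((1+s)/(1-s))$ omits every nonzero point of $-\Sigma_\theta$ on $\Re s>0$. By the open mapping theorem it also omits $0$ and $\infty$.

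We have $X(0)=0$ and $X(1)=1$. By Lemma \ref{l:bar} the zero is simple, so $S:=g(1)$ is finite and $X'(0)=2/((1+\sigma)S)$. The same lemma gives $0<S\le S_m$.

Finally, for $\sigma'=0$ and $t=\mu$, the function \eqref{e:gen} has a pole at $1-S\mu+O(\mu^2)$. Hence $1-q(\mu)\le S\mu+O(\mu^2)$.

(b) Choose $\tau$ close to $2/(1+\sigma)$ and $\eta$ close to $0$, and take $\delta$ from Theorem \ref{t:conv}. By \eqref{e:gain} and \eqref{e:sub}, we can choose nodes with $E(0)$ close to $\cot^{2m}(\theta/2)$. Translating the nodes far to the left preserves $E(0)$ and makes $E(\delta)$ close to $1$.

For small $a$, the filter $H$ of Lemma \ref{l:filter} then has $H(a)$ close to $\cot^{2m}(\theta/2)$. Thus $(1-\eta)^4S\ge S'$ can be arranged, and Theorem \ref{t:conv} applies.
\end{proof}

\noindent\textbf{Remarks.}
\begin{itemize}
\item[(i)] For $n$-cyclically monotone operators, $S_m=2\cot^{2m}(\pi/(2n))/(1+\sigma)$. For $n=3$ this is $2\cdot3^m/(1+\sigma)$.
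\item[(ii)] Letting $\theta\uparrow\pi/2$ in (a) shows that on all maximal monotone operators no fixed method exceeds $2/(1+\sigma)$, whatever $m$ is. This is the value of $\tau$ at which the quantity $2/((1+\sigma)\tau)-1$ used in \cite{AM} vanishes.
\end{itemize}

We now let the coefficients depend on $\mu$. Let $N_m(\kappa)$ be the infimum of $1/(1-q(\mu))$, with $\mu=1/\kappa$, over all coefficients in Algorithm 1.

\begin{theorem}[optimal rate for every number of inertial terms]\label{t:trade}
Let $m\ge1$ and $\kappa\ge2$. Let $L>0$ be any solution of
\begin{equation}\label{e:L}
L\,\big(1+p(L/m)\big)=\log\kappa,
\end{equation}
with $p$ as in \eqref{e:p}. Then $ce^L\le N_m(\kappa)\le Ce^L$, where $c,C$ depend only on $\theta$ and $\sigma$. The lower bound already holds for exact steps.
\end{theorem}
\begin{proof}
A solution exists because $p$ is continuous and $0<p<1$.

\emph{Lower bound.} Suppose $q(\mu)<q<1$ and take $\sigma'=0$. Then \eqref{e:Y} holds for all $t\in\mu+\Sigma_\theta$. So
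\[
X(s):=\mu+Y\Big(q\,\frac{1+s}{1-s}\Big)
\]
omits $-\Sigma_\theta$ on $\Re s>0$, and hence also omits $\infty$. Put $L_0:=\log\frac{1+q}{1-q}$. Then $X(e^{-L_0})=\mu$ and $X(1)=1+\mu$. Proposition \ref{p:ell}, Lemma \ref{l:bar} and \eqref{e:sub} give
\[
L+\Gamma_m(L)\le\log\kappa\le L_0+\Gamma_m(L_0)+2\Gamma_* .
\]
Since $\Gamma_m$ is nondecreasing, $L_0\ge L-2\Gamma_*$. Thus $1/(1-q)\ge\frac12\tan^4(\theta/2)\,e^L$.

\emph{Upper bound.} Take $\tau=1$ and $\eta=1/2$ in Theorem \ref{t:conv}. Put $a:=\delta e^{-L}$ and $I:=[\log a,\log\delta]$. Choose nodes with $\int_I\Phi(h)\ge\Gamma_m(L)-1$, and take $E,H$ from Lemma \ref{l:filter}. By \eqref{e:bode},
\[
\log H(a)\ge\log\frac{E(a)}{E(\delta)}=\int_\R\Phi(h(u))\,\varpi(u)\,du,\qquad
\varpi(u):=\int_I\frac{dy}{2\cosh^2(u-y)} .
\]
Since $0\le\Phi\le1$ and $\int_I(1-\varpi)\le\log2$, we get $S\ge ce^{\Gamma_m(L)}$. Proposition \ref{p:ell} and \eqref{e:L} then give $S\mu\ge ce^{-L}$. By Theorem \ref{t:conv}, $1-q(\mu)\ge ce^{-L}$.
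\end{proof}

\begin{corollary}\label{c:mem}
Let $\gamma:=2-2\theta/\pi$, $m\ge1$ and $\kappa\ge2$.

\emph{(a)} $N_m(\kappa)\ge c\,\kappa\tan^{2m}(\theta/2)$. Thus $m=o(\log\kappa)$ terms cannot lower the exponent of $\kappa$.

\emph{(b)} $\inf_mN_m(\kappa)\asymp\kappa^{1/\gamma}$.

\emph{(c)} Let $m=m(\kappa)$ and $\kappa\to\infty$. Then $N_m(\kappa)=O(\kappa^{1/\gamma})$ if and only if
\[
m\ge\frac{\log\kappa\,\log\log\kappa}{2\pi(\pi-\theta)}-O(\log\kappa).
\]
\end{corollary}
\begin{proof}
Part (a) follows from $Lp(L/m)\le m\Gamma_*+C$.

The integrand of $\mathsf F$ is increasing, so $p(l)<p_0$. Also $p(l)\to0$ as $l\to\infty$. As $l\to0$,
\[
p_0-p(l)\sim\frac{\mathsf k^2\sin2\psi}{4\pi},\qquad \mathsf k^2\sim16e^{-\pi\mathsf K'/\mathsf K}=16e^{-\pi^2/l}.
\]
Hence $p_0-p(l)\asymp e^{-\pi^2/l}$ on $]0,\infty[$. With $L_*:=\gamma^{-1}\log\kappa$, equation \eqref{e:L} gives
\[
L_*\le L\le2L_*,\qquad x:=L-L_*\asymp Le^{-\pi^2m/L}.
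\]
This proves (b). It also shows that $x=O(1)$ implies $\pi^2m\ge L_*\log L_*-O(L_*)$, which is the condition in (c). Conversely, that condition gives $x\le CL_*^{x/L}$. Since $x/L\le1/2$, we first get $x\le C\sqrt{L_*}$, and then $x=O(1)$.
\end{proof}

\section{Multi-step inertial forward-backward and Tseng-type methods}\label{s:split}

Let $T=F+B$, where $B$ is maximal monotone and $F:\HH\to\HH$ is monotone. Fix $\sigma\in\,]0,1[$ and $L_F>0$. In Step 2 of Algorithm 1, compute
\[
\tilde z_k:=(\lambda B+I)^{-1}\big(w_{k-1}-\lambda F(w_{k-1})\big)
\]
and complete the step in one of two ways.
\begin{itemize}
\item \emph{Tseng-type step}, for $L_F$-Lipschitz $F$: take $\lambda=\sigma/L_F$, $\varepsilon_k=0$ and
\[
v_k=(w_{k-1}-\tilde z_k)/\lambda+F(\tilde z_k)-F(w_{k-1}).
\]
\item \emph{Forward-backward step}, for $(1/L_F)$-cocoercive $F$: take $\lambda=2\sigma^2/L_F$ and
\[
v_k=(w_{k-1}-\tilde z_k)/\lambda,\qquad\varepsilon_k=L_F\|w_{k-1}-\tilde z_k\|^2/4 .
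\]
\end{itemize}

\begin{theorem}[optimal rates for the splitting methods]
For either scheme, take the worst case over all pairs $(F,B)$ as above such that $F+B$ is $\theta$-sectorial and $\mu$-strongly monotone. If $\kappa=1/(\lambda\mu)\ge2$, then Theorem \ref{t:trade} and Corollary \ref{c:mem} hold for the best coefficients of that scheme.
\end{theorem}
\begin{proof}
Both steps satisfy \eqref{e:hpe}, by \cite[Section 3]{AM}, so the upper bounds apply. For $F=0$, both produce the iterates of the exact method for $B$, so the lower bounds apply too.
\end{proof}

By Proposition \ref{p:class}, this covers variational inequalities over arbitrary nonempty closed convex sets with a strongly monotone map $F\in\mathcal S_\theta$.

\section{Concluding remarks}\label{s:end}

For stationary HPE methods on sectorial operators, the value of inertia is governed by an extremal problem for rational functions. Nonlinearity does not change the barrier of Theorem \ref{t:bar}, and relative errors lower it by exactly the factor $1+\sigma$.

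Two limitations should be kept in mind. First, our lower bounds concern constant coefficients and a constant stepsize; time-varying or adaptive methods might need less memory. Second, we optimize the convergence factor only, and the constant in front of $q^k$ depends on the method and on $\mu$.

\appendix
\section{Auxiliary results}

\begin{proof}[Proof of Proposition \ref{p:class}]
Condition \eqref{e:ell} is preserved by sums, compression to subspaces, mollification in finite dimension, and pointwise limits with a common Lipschitz constant.

(a) Suppose first that $F$ is smooth and $\dim\HH<\infty$. The Jacobians of $F_r$ have the form $A(I+rA)^{-1}$. Substituting $a=(I+rA)a'$ and $b=(I+rA)b'$ shows that they satisfy \eqref{e:jac}.

For continuous monotone $F,F'$ and $y=(rF+I)^{-1}w$, nonexpansiveness gives
\[
\|(rF'+I)^{-1}w-y\|\le r\|F'(y)-F(y)\| .
\]
So smoothness can be removed by mollification. To remove finite dimension, fix an ellipse and take $F'=P_nFP_n$. Here $P_n$ projects onto increasing finite-dimensional subspaces that contain the ellipse, chosen so that the closure of their union contains its image under $(rF+I)^{-1}$. Hence $F$ is $\theta$-sectorial.

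It follows that $F+B_{r'}$ is $\theta$-sectorial for every $r'>0$. Let $w=y+r(F(y)+v)$ with $v\in B(y)$, and put $y':=y+r'v$. Then $B_{r'}(y')=v$, and $y'+r(F+B_{r'})(y')\to w$ as $r'\to0$. So the resolvents of $F+B_{r'}$ converge pointwise to those of $F+B$, which proves (a).

(b) The graph of $T_r$ consists of the points $(z+rv,v)$ with $v\in T(z)$. Both hypotheses pass to $T_r$, because $\sum_i\ip{v_i}{v_{i+1}-v_i}\le0$ and $\ip{v_1-v_2}{v_3-v_1}\le\|v_3-v_2\|^2/4$. They then pass to compressions, mollifications and Jacobians $A$. Put
\[
\Delta:=\ip{Aa}b-\ip{Ab}a,\qquad R:=\ip{Aa}a+\ip{Ab}b .
\]
The cycle $z_j=a\cos(2\pi j/n)+b\sin(2\pi j/n)$ gives $\Delta\le\tan(\pi/n)R$.

Angle-boundedness gives $\ip{Ax}y\le\ip{Ax}x+\ip{Ay}y/(4\cos^2\theta)$. Apply it to
\[
(x,y)=\big(a,\,2\cos\theta\,(a\cos\theta+b\sin\theta)\big)\quad\text{and}\quad(x,y)=\big(b,\,2\cos\theta\,(b\cos\theta-a\sin\theta)\big).
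\]
Adding the results gives $\Delta\le\tan\theta\,R$. In both cases, replacing $b$ by $-b$ completes \eqref{e:jac}.

(c) For $t\ne0$ we have $\Re(tx\bar y)\le\Re t\,|x|^2+|t|^2|y|^2/(4\Re t)$ and $|t|\cos\theta\le\Re t$. This gives angle-boundedness. By the discrete Fourier transform, $n$-cyclic monotonicity reduces to $\Re\big(t(1-e^{2\pi ij/n})\big)\ge0$ for all $j$. This holds for $t\in\Sigma_{\pi/n}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:ell}]
Let $l:=L/m$ and $h_\infty(u):=\sum_{j\in\Z}\chi(u-(j-\frac12)l)$. Put $I(l):=\int_0^l\Phi(h_\infty)$.

\smallskip\noindent\emph{Step 1: $\Gamma_m(L)\le mI(l)$.}
Replace the given nodes by all their translates by $L\Z$, which only increases $h$. Order them so that $u_j\le u_{j+1}$ and $u_{j+m}=u_j+L$. Then $\int_0^Lh=\int_0^Lh_\infty$. Since $\Phi(h)=\int_0^\infty\min(h,y)\,|\Phi''(y)|\,dy$, it suffices to prove
\begin{equation}\label{e:maj}
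\int_0^L(h-y)_+\ge\int_0^L(h_\infty-y)_+\qquad\forall y>0 .
\end{equation}
The function $\chi$ is even and convex on each half-line. So, up to a null set, $\{h_\infty>y\}$ consists of intervals of some length $\delta\le l$ centered at its nodes. If $\delta=l$, then \eqref{e:maj} is immediate. Assume $\delta<l$.

Let $(y_j)$ minimize $\sum_{j=1}^m(y_j-u_j)^2$ subject to $y_{j+m}=y_j+L$ and $y_{j+1}-y_j\ge\delta$. Split the indices into maximal blocks whose gaps equal $\delta$; these are finite because $m\delta<L$. Any initial segment of a block can be moved to the left, and any final segment to the right. By optimality, the sums of $y_j-u_j$ over initial segments are therefore nonpositive, and the sum over the block is zero. Thus $(y_j)$ majorizes $(u_j)$ within each block.

Let $\Omega:=\bigcup_j[y_j-\delta/2,y_j+\delta/2]$ and
\[
P(u):=\int_\Omega\chi(x-u)\,dx=\int_\R\chi-\int_{\R\setminus\Omega}\chi(x-u)\,dx .
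\]
The second expression shows that $P$ is concave on each component of $\Omega$. Put $\bar\chi(x):=\int_{-\delta/2}^{\delta/2}\chi(x+x')\,dx'$. This function is even, and convex for $x\ge\delta$. Karamata's and Jensen's inequalities give
\[
\int_{\Omega\cap[0,L]}h=\sum_{j=1}^mP(u_j)\ge\sum_{j=1}^mP(y_j)
=\sum_{n\in\Z}\sum_{j=1}^m\bar\chi(y_{j+n}-y_j)\ge m\sum_{n\in\Z}\bar\chi(nl).
\]
The last term is the integral of $h_\infty$ over $\{h_\infty>y\}\cap[0,L]$. Subtracting $ym\delta$ proves \eqref{e:maj}.

\smallskip\noindent\emph{Step 2: $\Gamma_m(L)\ge mI(l)-C$.}
Take the nodes $(j-\frac12)l$, $1\le j\le m$. Since $\chi$ is integrable and decays exponentially,
\[
\int_0^L(h_\infty-h)\le C(1+1/l).
\]
Also $\Phi'(h)\le Ce^{-2h}$. This settles the case $l\ge1$. For $l<1$ we have $h\ge c/l$ on $[1,L-1]$, so
\[
\int_0^L\big(\Phi(h_\infty)-\Phi(h)\big)\le2+Ce^{-2c/l}/l\le C .
\]

\smallskip\noindent\emph{Step 3: $I(l)=l\,p(l)$.}
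Keep these nodes, fix $l$, and let $m\to\infty$. By Step 2, $\int_\R\Phi(h)=mI(l)+O(1)$.

Poisson summation applied to the Fourier series of Jacobi's function $\operatorname{dn}$ \cite[\S22.11]{DLMF} gives, for $l=\pi\mathsf K/\mathsf K'$,
\[
\sum_{j\in\Z}\operatorname{sech}(u-jl)=\frac{2\mathsf K'}\pi\operatorname{dn}\frac{2\mathsf K'u}\pi=\frac d{du}\operatorname{am}\frac{2\mathsf K'u}\pi .
\]
Here $\operatorname{am}$ is the inverse of $\mathsf F(\cdot,\mathsf k)$. Now $\frac d{du}2\arctan e^u=\operatorname{sech}u$ and $2\arctan e^u+2\arctan e^{-u}=\pi$. It follows that on $[0,L]$, modulo $\pi$,
\[
\Theta(e^u)=\frac\pi2+\operatorname{am}\frac{2\mathsf K'(u-l/2)}\pi+O\big(e^{-u}+e^{u-L}\big).
\]
Outside $[0,L]$, $\Theta(e^u)$ approaches $\pi\Z$ exponentially fast. Since $\operatorname{dn}$ is bounded away from zero, the measure in \eqref{e:gain} equals
\[
m\pi\,\mathsf F(\psi,\mathsf k)/\mathsf K'+O(1)=ml\,p(l)+O(1).
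\]
Dividing by $m$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:mult}]
Replace the triples $(z_k,v_k,\varepsilon_k)$ with large $|k|$ by $(0,0,0)$. By passing to the limit, we may thus assume finite support. By continuity in $\rho$, we may then assume $\rho>0$.

Let $\mathcal E$ be the span of the $z_k$. Let $z(t),v(t),\varepsilon(t)$ be the step functions equal to $z_k,v_k,\varepsilon_k$ on $[k,k+1[$, and put $Z(t):=e^{\rho t}z(t)$. Write $\mathsf s=\sin\theta$ and $\mathsf c=\cos\theta$. Define $U:\R\times[0,\infty[\,\to\mathcal E$ through its Fourier transform in $t$:
\[
\hat U(\xi,y):=\frac{e^{-Q(\xi)y}\,\hat Z(\xi)}{1+\ell M_\rho(\xi)},\qquad
Q(\xi):=\frac{\rho\mathsf c+\sqrt{\rho^2+\mathsf s^2\xi^2}}{\mathsf s}.
\]
For $y>0$, $U$ is smooth and its derivatives are square-integrable in $t$, locally uniformly in $y$. Set
\[
a:=U_t-\rho U,\qquad b:=U_y,\qquad P:=\mathsf sa+\mathsf cb,\qquad R:=\mathsf sb-\mathsf ca .
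\]
The identities $\mathsf sQ+\mathsf c(i\xi-\rho)=M_\rho$ and $\mathsf sQ^2-2\rho\mathsf cQ=\mathsf s(\xi^2+\rho^2)$ give
\[
\hat R=-M_\rho\hat U,\qquad P_t+\rho P+R_y=0 .
\]

Let $F:\mathcal E\to\mathcal E$ be a smooth map in $\mathcal S_\theta$ with $F(0)=0$. Put $V:=e^{\rho t}F(e^{-\rho t}U)$, and let $A$ be the Jacobian of $F$ at $e^{-\rho t}U$. Then $V_t-\rho V=Aa$ and $V_y=Ab$. So by \eqref{e:jac},
\[
\partial_t\ip VP+\partial_y\ip VR=\ip{Aa}P+\ip{Ab}R\ge0 .
\]
Hence $y\mapsto\int_\R\ip VR\,dt$ is nondecreasing. It tends to $0$ as $y\to\infty$, because $\|V\|\le C\|U\|$. As $y\to0$, we have $U\to U_0:=U(\cdot,0)$ and $R\to-(Z-U_0)/\ell$ in $L^2$. With $u:=e^{-\rho t}U_0$, this gives
\begin{equation}\label{e:robin}
\int_\R e^{2\rho t}\ip{F(u)}{z-u}\,dt\ge0 .
\end{equation}

Mollify the compression of $T_r$ to $\mathcal E$, subtract its value at the origin, and pass to the limit. This shows that \eqref{e:robin} holds for $F=T_r$. Since $T_ru\in T(u-rT_ru)$ and $v\in T^\varepsilon(z)$,
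\[
\ip{T_ru}{z-u}\le\ip v{z-u}+\varepsilon+r\ip{v-T_ru}{T_ru}\le\ip v{z-u}+\varepsilon+\frac r4\|v\|^2 .
\]
Letting $r\to0$, we obtain
\[
\int_\R\ip{e^{\rho t}v}{Z-U_0}\,dt\ge-\int_\R e^{2\rho t}\varepsilon\,dt .
\]
Apply Plancherel's theorem, group the frequencies modulo $2\pi$, and divide by $\int_0^1e^{2\rho t}dt$. The result is the stated inequality.
\end{proof}

\end{document}
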